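# Gradient Projection on Strongly Convex Sets: Exact Thresholds for the Non-convexity of the Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veliov and Vuong proved that the gradient projection method converges linearly on a $\gamma$-strongly convex set if the objective is $L$-smooth, its gradient at the solution has norm at least $\rho>0$, and its defect of convexity $\varepsilon$ at the solution is less than $\gamma\rho/4$. We determine how large $\varepsilon$ may be. A corrected method, which projects onto the set of balls contained in the feasible set, converges globally and linearly for all $\varepsilon<\gamma\rho$. It reaches relative accuracy $\xi$ with $O((1+L/(\gamma\rho-\varepsilon))\log(1/\xi))$ gradient evaluations. For large $L/(\gamma\rho)$ and in high dimension, both the range and the order of this bound are optimal. If the feasible set is accessible only through projections and linear optimization, the threshold is exactly $\gamma\rho/2$. Up to and including this value, a number of oracle calls polynomial in $L/(\gamma\rho)$ and $\log(1/\xi)$ suffices in any dimension. Above it, for sufficiently large $L/(\gamma\rho)$, every randomized algorithm needs a number of calls exponential in the dimension.

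**Keywords** Gradient projection · Strongly convex sets · Non-convex optimization · Linear convergence · Oracle complexity

**Mathematics Subject Classification** 90C26 · 90C48 · 90C60 · 49M37

## 1 Introduction

Problems of the form
$$\min_{w\in K} f(w) \tag{1}$$
with a strongly convex set $K$ and a non-convex function $f$ arise in high-order discretizations of control-affine optimal control problems [15]. If the gradient does not vanish at the solution, the curvature of $K$ can compensate for some lack of convexity of $f$. We ask how much.

Let $K$ be a $\gamma$-strongly convex subset of a Hilbert space, let $\nabla f$ be $L$-Lipschitz on $K$, and let $\hat w$ be a solution with $\|\nabla f(\hat w)\|\ge\rho>0$. Suppose that, for some $\varepsilon,\delta\ge0$,
$$\langle\nabla f(w)-\nabla f(\hat w),w-\hat w\rangle\ge-\varepsilon\|w-\hat w\|^2\qquad\forall\,w\in K\text{ with }\|w-\hat w\|\ge\delta. \tag{2}$$
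Veliov and Vuong [15, Proposition 2.1, Theorem 2.1] showed that if $\nu=\gamma\rho/4-\varepsilon$ is positive, then the gradient projection method (GPM) approaches $\hat w$ linearly until it comes within distance $\delta$. Their step sizes must stay below $2\nu/L^2$, and their best ratio for the squared distance is $(1+\nu^2/L^2)^{-1}$.

Linear convergence for convex $f$ was obtained earlier, under additional conditions, in [5]. Balashov, Polyak and Tremba [6] treat non-convex objectives under a Polyak–Łojasiewicz condition or a gradient domination condition. Balashov [3,4] replaces strong convexity of the set by support conditions at a single point. In [2] he considers weakly convex functions on certain proximally smooth sets, with weak convexity constant below the constant of quadratic growth. In our setting the growth constant is $\gamma\rho-\varepsilon$, so a condition of that kind amounts to $\varepsilon<\gamma\rho/2$, and we do not regard this range in itself as new. The recent lower bounds on strongly convex sets [8,10,14] concern convex objectives and linear optimization oracles. We know of no global result for general strongly convex sets and arbitrary $L$ that covers $\gamma\rho/2\le\varepsilon<\gamma\rho$, and of no lower bound that locates a threshold for $\varepsilon$.

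For $\delta=0$, and under the above assumptions, our results are as follows.

1. **If the set is known, the threshold is $\gamma\rho$.** A corrected GPM converges from every starting point for all $\varepsilon<\gamma\rho$, with ratio $(1+(\gamma\rho-\varepsilon)/L)^{-1}$ (Theorem 2.2). Its step is a convex problem that involves only the geometry of $K$, but may be much harder than a projection onto $K$. For $\varepsilon=\gamma\rho<L$, exponentially many gradients in the dimension are needed (Theorem 3.2). For $L\ge1536\gamma\rho$ and in high dimension, the number of gradients used by the corrected method is optimal in order (Theorem 3.3).

2. **If the set is given by projections and linear optimization, the threshold is $\gamma\rho/2$.** For $\varepsilon\le\gamma\rho/2$, polynomially many oracle calls suffice, independently of the dimension (Theorem 2.3). For $\varepsilon=(1+\sigma)\gamma\rho/2$ with $\sigma\in(0,1)$ and $L\ge33\gamma\rho/\sigma^2$, every randomized algorithm needs exponentially many (Theorem 3.1). This holds although the solution is unique and $f$ grows quadratically around it on the whole of $K$.

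3. **The ordinary GPM is faster than stated in [15].** For $\nu=\gamma\rho/2-\varepsilon>0$ and step size $1/L$, it converges with ratio $(1+\nu/L)^{-1}$ (Theorem 2.1).

Theorems 2.1 and 2.2 also cover $\delta>0$.

Several ingredients have known sources. Convexification by a quadratic that vanishes on the boundary is classical for intervals [1] and for the trust-region problem (see [18]). Strong convexity of the squared gauge of a strongly convex set is proved by Liu and Grimmer [11]. Ratios of order $1-\nu/L$ are familiar for convex objectives [12,20], while $1-\nu^2/L^2$ is optimal when the Lipschitz condition is imposed only relative to the solution [9]. The lower bounds use random rotations as in [7,13,17], and the function in Theorem 3.3 adapts the chain construction of Yue, Fang and Lin [19].

Section 2 contains the convergence results and Sect. 3 the lower bounds. Section 4 returns to optimal control, and Sect. 5 lists open questions.

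## 2 Gradient Methods for Non-convex Problems on Strongly Convex Sets

Let $H\ne\{0\}$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, and $P_K$ the metric projection onto $K$. Closed balls are denoted by $B(x,t)$. We write $d(w):=\|w-\hat w\|$ and $\hat f:=f(\hat w)$. A differentiable function $f:H\to\mathbb R$ is *$L$-smooth on $K$* if $\nabla f$ is $L$-Lipschitz there. In that case
$$|f(u)-f(w)-\langle\nabla f(w),u-w\rangle|\le\tfrac L2\|u-w\|^2\qquad\forall\,u,w\in K. \tag{3}$$
A function $\psi$ is *$\tau$-strongly convex* if $\psi-\frac\tau2\|\cdot\|^2$ is convex.

**Definition 2.1** The set $K$ is *$\gamma$-strongly convex* if, for all $u,w\in K$ and $\lambda\in[0,1]$, it contains the ball with centre $\lambda u+(1-\lambda)w$ and radius $\frac\gamma2\lambda(1-\lambda)\|u-w\|^2$.

Put $R:=1/\gamma$. If $v$ is a unit outward normal to such a set at $x$, then letting $\lambda\to0$ gives $\langle v,x-u\rangle\ge\frac\gamma2\|u-x\|^2$ for $u\in K$. Equivalently,
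$$K\subset B(x-Rv,R). \tag{4}$$
Hence $K$ is the intersection of the balls $B(c,R)$ with centres in $C:=\{c:K\subset B(c,R)\}$. Conversely, every nonempty intersection of balls of radius $R$ is $\gamma$-strongly convex [16].

**Assumption A** The set $K$ is $\gamma$-strongly convex, $f$ is $L$-smooth on $K$, $\hat w$ solves (1), $\|\nabla f(\hat w)\|\ge\rho>0$, and (2) holds.

Replacing $K$ by $\gamma K$ and $f$ by $(\gamma/\rho)f(\cdot/\gamma)$ normalizes $\gamma=\rho=1$ and divides $\varepsilon$ and $L$ by $\gamma\rho$. We use this scaling in several proofs.

The *depth* of $w\in K$ is
$$\operatorname{dep}(w):=\max\{t\ge0:B(w,t)\subset K\}=R-\sup_{c\in C}\|w-c\|.$$
Define
$$q(w):=\tfrac12(R-\operatorname{dep}(w))^2-\tfrac12R^2=\sup_{c\in C}\tfrac12\big(\|w-c\|^2-R^2\big). \tag{5}$$
This function is continuous, $1$-strongly convex and nonpositive on $K$, and it vanishes on the boundary.

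**Definition 2.2** A *correction with modulus $\tau\ge0$* is a continuous $\tau$-strongly convex function $\psi:K\to\mathbb R$ such that $\gamma\rho\,q\le\psi\le0$.

For example, $\tau q$ is a correction with modulus $\tau$ for every $\tau\in[0,\gamma\rho]$. The next proposition shows what a correction gains.

**Proposition 2.1** *Let Assumption A hold, except that $\hat w\in K$ is only required to be stationary, that is, $-\nabla f(\hat w)$ is an outward normal to $K$ at $\hat w$. Let $\psi$ be a correction with modulus $\tau$, and put $\nu:=(\gamma\rho+\tau)/2-\varepsilon$. Then $\psi(\hat w)=0$, and for all $w\in K$*
$$G(w):=\langle\nabla f(w),w-\hat w\rangle+\psi(w)+\tfrac\tau2d(w)^2\ge\nu\,d(w)^2\quad\text{if }d(w)\ge\delta, \tag{6}$$
$$f(w)+\psi(w)-\hat f\ge\tfrac{\gamma\rho-\varepsilon}{2}\,d(w)^2-\tfrac L2\delta^2. \tag{7}$$
*In particular, if $\delta=0$ and $\varepsilon<\gamma\rho$, then $\hat w$ is the unique solution of (1).*

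*Proof* Let $\hat g:=\nabla f(\hat w)$ and $d:=d(w)$. Since $\hat g\ne0$, the point $\hat w$ lies on the boundary, so $q(\hat w)=\psi(\hat w)=0$. By (4), the point $\hat w+R\hat g/\|\hat g\|$ belongs to $C$. Inserting it in (5) gives
$$q(w)\ge\tfrac12d^2-R\,\langle\hat g,w-\hat w\rangle/\|\hat g\|.$$
As $q\le0$, it follows that
$$\langle\hat g,w-\hat w\rangle\ge\gamma\|\hat g\|\big(\tfrac12d^2-q(w)\big)\ge\tfrac{\gamma\rho}2d^2-\psi(w).$$
Adding (2) proves (6). For (7), write
$$f(w)-\hat f=\langle\hat g,w-\hat w\rangle+\int_0^1\langle\nabla f(\hat w+t(w-\hat w))-\hat g,\,w-\hat w\rangle\,\mathrm dt.$$
The integrand is at least $-\varepsilon td^2$ where $td\ge\delta$, and at least $-Ltd^2$ elsewhere. So the integral is at least $-\frac\varepsilon2d^2-\frac L2\delta^2$, which gives (7). The last claim is (7) with $\psi=0$. □

A second correction is available once a ball inside $K$ is known.

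**Lemma 2.1** *Let $K$ be $\gamma$-strongly convex and let $B(z,r)\subset K$ with $r>0$. Put $K_s:=z+s(K-z)$ and $m(w):=\inf\{s>0:w\in K_s\}$. Then $\psi_{z,r}:=\frac{\rho r}2(m^2-1)$ is a correction with modulus $\rho r/(2R-r)^2$.*

*Proof* We may take $z=0$ and $\gamma=\rho=1$, so that $r\le1$. The gauge $m$ is continuous, and $m\le1$ on $K$. By convexity, $\operatorname{dep}(w)\ge(1-m(w))r$. Therefore
$$q\le-(1-m)r+\tfrac12(1-m)^2r^2\le\tfrac r2(m^2-1)\le0.$$

We have $m=\sup_{c\in C}m_c$, where $m_c$ is the gauge of $B(c,1)$, and $a:=\|c\|\le1-r$. It thus suffices to show that $m_c^2/2$ is $(1+a)^{-2}$-strongly convex. This function is $C^1$, and it is smooth away from $0$.

Fix $w\ne0$ and set $y:=w/m_c(w)$, $v:=y-c$ and $\beta:=\langle v,y\rangle$. Then $\|v\|=1$ and $\beta=1+\langle v,c\rangle\in(0,1+a]$. Write an arbitrary direction as $u=\alpha y+t$ with $t\perp v$. Differentiating the identity $\|w-m_c(w)c\|^2=m_c(w)^2$ twice shows that the second derivative of $m_c^2/2$ in the direction $u$ is $\alpha^2+\|t\|^2/\beta$. Now use
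$$(1+a)^2-\|y\|^2=2(1+a-\beta),\qquad (1+a)^2/\beta-1\ge a.$$
These give
$$(1+a)^2\big(\alpha^2+\|t\|^2/\beta\big)-\|u\|^2\ge2(1+a-\beta)\alpha^2-2\alpha\langle c,t\rangle+a\|t\|^2.$$
The right-hand side is nonnegative, because
$$\langle c,t\rangle^2\le\big(a^2-(\beta-1)^2\big)\|t\|^2\le2a(1+a-\beta)\|t\|^2.\qquad\square$$

We study the proximal gradient method for $f+\psi$. For $\psi=0$ it is the GPM.

**Algorithm GPM($\psi$).**

**Step 0:** Take $w_0\in K$ and set $k=0$.

**Step 1:** Take $\lambda_k\in(0,1/L]$ and compute
$$w_{k+1}=\operatorname*{argmin}_{w\in K}\Big\{\langle\nabla f(w_k),w\rangle+\psi(w)+\tfrac1{2\lambda_k}\|w-w_k\|^2\Big\}. \tag{8}$$
Increase $k$ by one and repeat Step 1.

The following estimate does not require $K$ to be strongly convex.

**Proposition 2.2** *Let $f$ be $L$-smooth on $K$. Let $\psi$ be continuous and $\tau$-strongly convex on $K$ with $\psi(\hat w)=0$, and let (6) hold with some $\nu>0$. Put*
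$$E_k:=f(w_k)+\psi(w_k)-\hat f+\tfrac{L+\tau}2d(w_k)^2,\qquad\omega_k:=\frac{L+\tau}{\lambda_k^{-1}+\tau}\in(0,1].$$
*Then*
$$E_{k+1}\le(1-\omega_k)E_k+\omega_kL\,d(w_k)^2,\qquad E_{k+1}\le\Big(1-\frac{\omega_k\nu}{L+\nu}\Big)E_k\quad\text{if }d(w_k)\ge\delta. \tag{9}$$
*If $\lambda_k\equiv1/L$, then with $\mu:=(1+\nu/L)^{-1}$*
$$E_k\le L\max\{\mu^{k-1}d(w_0)^2,\ \delta^2\}\qquad\forall\,k\ge1. \tag{10}$$

*Proof* Let $F:=f+\psi$ and $\beta:=\lambda_k^{-1}+\tau$. The objective in (8) is $\beta$-strongly convex. Together with (3) and $\lambda_k\le1/L$, this gives for every $u\in K$
$$F(w_{k+1})+\tfrac\beta2\|u-w_{k+1}\|^2\le f(w_k)+\langle\nabla f(w_k),u-w_k\rangle+\psi(u)+\tfrac1{2\lambda_k}\|u-w_k\|^2.$$
The choices $u=w_k$ and $u=\hat w$ yield, respectively,
$$F(w_{k+1})\le F(w_k),\qquad F(w_{k+1})+\tfrac\beta2d(w_{k+1})^2\le F(w_k)+\tfrac\beta2d(w_k)^2-G(w_k).$$
Adding these with weights $1-\omega_k$ and $\omega_k$, we obtain $E_{k+1}\le E_k-\omega_kG(w_k)$. Moreover, by (3),
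$$E_k-G(w_k)=f(w_k)-\hat f-\langle\nabla f(w_k),w_k-\hat w\rangle+\tfrac L2d(w_k)^2\le L\,d(w_k)^2.$$
This proves the first inequality in (9). If $d(w_k)\ge\delta$, then (6) gives $E_k\le(1+L/\nu)G(w_k)$, which proves the second.

For $\lambda_k\equiv1/L$ we have $\omega_k=1$. Hence $E_1\le L\,d(w_0)^2$ and $E_{k+1}\le\max\{\mu E_k,L\delta^2\}$, and (10) follows by induction. □

### 2.1 The Gradient Projection Method

For $\psi=0$ and $\tau=0$, condition (6) becomes
$$\langle\nabla f(w),w-\hat w\rangle\ge\nu\,d(w)^2\qquad\forall\,w\in K\text{ with }d(w)\ge\delta. \tag{11}$$
This is the hypothesis of [15, Theorem 2.1]. Under Assumption A it holds with $\nu=\gamma\rho/2-\varepsilon$.

**Theorem 2.1** *Let $f$ be $L$-smooth on $K$, let $\hat w$ solve (1), and let (11) hold with $\nu>0$. Consider the GPM with step sizes $\lambda_k\in(0,1/L]$, and put*
$$E_k:=f(w_k)-\hat f+\tfrac L2d(w_k)^2,\qquad\mu_k:=1-\frac{\lambda_kL\nu}{L+\nu}.$$
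*Then $E_{k+1}\le\mu_kE_k$ whenever $d(w_k)\ge\delta$, and $E_k\le L\delta^2+\mu_0\cdots\mu_{k-1}E_0$ for all $k$. If $\lambda_k\equiv1/L$, then for all $k\ge1$*
$$d(w_k)^2+\tfrac2L\big(f(w_k)-\hat f\big)\le2\max\big\{(1+\nu/L)^{1-k}d(w_0)^2,\ \delta^2\big\}.$$

*Proof* The first and last claims are (9) and (10) with $\omega_k=\lambda_kL$. The remaining claim follows by induction. If $d(w_k)\ge\delta$, use the first claim. Otherwise (9) gives $E_{k+1}-L\delta^2\le(1-\omega_k)(E_k-L\delta^2)$, and $1-\omega_k\le\mu_k$. □

**Remark 2.1** For $\nu\le L$, the factor $L^2/\nu^2$ in the iteration bound of [15] is thus replaced by $L/\nu$, and the step size need not depend on $\nu$. The quantity that decreases at every step outside the $\delta$-neighbourhood is now $E_k$, rather than the distance itself.

**Remark 2.2** The GPM can fail at $\varepsilon=\gamma\rho/2$. Take $K=B(0,1)$ and $f(w)=-\frac14\|w+e\|^2$ with $\|e\|=1$. Then $\hat w=e$, $\gamma=\rho=1$ and $\varepsilon=\frac12$, but the method never leaves $w_0=-e$.

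### 2.2 The Corrected Method

We can now state the main convergence result.

**Theorem 2.2** *Let Assumption A hold. Let $\psi$ be a correction with modulus $\tau$, and assume that $\nu:=(\gamma\rho+\tau)/2-\varepsilon>0$. Then, for every $w_0\in K$, the iterates of GPM($\psi$) with $\lambda_k\equiv1/L$ satisfy*
$$d(w_k)^2\le2\max\big\{(1+\nu/L)^{1-k}d(w_0)^2,\ \delta^2\big\}+\delta^2\qquad\forall\,k\ge1. \tag{12}$$
*In particular:*

(a) *For $\psi=\gamma\rho\,q$, the estimate holds for all $\varepsilon<\gamma\rho$, with $\nu=\gamma\rho-\varepsilon$.*

(b) *For $\psi=\psi_{z,r}$, it holds whenever the number*
$$\nu=\frac{\gamma\rho}2\Big(1+\frac{\gamma r}{(2-\gamma r)^2}\Big)-\varepsilon$$
*is positive.*

*Proof* By Proposition 2.1, the assumptions of Proposition 2.2 are satisfied. Since $\tau+\gamma\rho-\varepsilon\ge2\nu>0$, inequality (7) gives $E_k\ge\frac L2(d(w_k)^2-\delta^2)$. Now (12) follows from (10). The moduli in (a) and (b) come from (5) and Lemma 2.1. □

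Let us describe the steps. Put $y_k:=w_k-\nabla f(w_k)/L$. For $\psi=\tau q$, the point $w_{k+1}$ is the $w$-component of the solution of
$$\min\big\{L\|w-y_k\|^2+\tau(t-R)^2:\ t\ge0,\ B(w,t)\subset K\big\}. \tag{13}$$
This is a weighted projection of $(y_k,R)$ onto the convex set of balls contained in $K$. If $K$ is the intersection of finitely many balls $B(c_i,R)$, the constraints are $t\ge0$ and $\|w-c_i\|+t\le R$. If $K=B(c,R)$, then $w_{k+1}=P_K((Ly_k+\tau c)/(L+\tau))$.

For $\psi=\psi_{z,r}$ we have $w_{k+1}=P_{K_s}(y_k)$, where $s$ solves the strictly convex scalar problem
$$\min_{0\le s\le1}\big\{L\operatorname{dist}(y_k,K_s)^2+\rho r s^2\big\}. \tag{14}$$
Each evaluation of this objective costs one projection onto $K$. The range of $\varepsilon$ in (b) always exceeds $\gamma\rho/2$, and it grows to $\gamma\rho$ as $r\to R$.

**Remark 2.3** If $\varepsilon<\gamma\rho$, one may also take $\psi=\varepsilon q$. This choice does not require $\rho$ to be known and gives $\nu=(\gamma\rho-\varepsilon)/2$. If moreover $\delta=0$ and $f+\frac\varepsilon2\|\cdot\|^2$ is convex on $K$, then by (7) minimizing $f+\varepsilon q$ over $K$ is an exact convex reformulation of (1).

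### 2.3 Oracle Access and the Borderline Case

An *oracle call* at $x\in H$ returns $f(x)$, $\nabla f(x)$, $P_K(x)$ and, if $x\ne0$, the unique maximizer of $\langle x,\cdot\rangle$ over $K$. We show that such calls suffice for all $\varepsilon\le\gamma\rho/2$, including the value at which the GPM fails. The first step is a local result.

**Lemma 2.2** *Let Assumption A hold with $\delta=0$ and $\varepsilon\le\gamma\rho/2$. If $d(w_0)\le\rho/(6L)$, then the GPM with $\lambda_k\equiv1/L$ satisfies (12) with $\nu=\gamma\rho/4$.*

*Proof* Let $\tau:=\gamma\rho/2$. By Theorem 2.2, the iterates of GPM($\tau q$) satisfy (12) with $\nu=\gamma\rho/4$. We show that they coincide with those of the GPM.

By (12), $d(w_k)\le\sqrt2\,d(w_0)\le\rho/(4L)$. Hence $y_k$ is within $\rho/(2L)$ of the point $\hat w-\nabla f(\hat w)/L$, whose distance to $K$ is at least $\rho/L$. Thus $x:=P_K(y_k)$ satisfies $L\|y_k-x\|\ge\rho/2=\tau R$. Let $v$ be the unit vector in the direction $y_k-x$. For $w\in K$,
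$$\tfrac L2\|w-y_k\|^2-\tfrac L2\|x-y_k\|^2\ge L\|y_k-x\|\langle v,x-w\rangle\ge\tau R\operatorname{dep}(w)\ge-\tau q(w).$$
Since $q(x)=0$, the point $x$ solves (8). □

**Theorem 2.3** *Let Assumption A hold with $\delta=0$ and $\varepsilon\le\gamma\rho/2$. Put $\kappa:=\max\{1,L/(\gamma\rho)\}$ and let $\xi\in(0,\frac12)$. There is a deterministic algorithm which, given $\gamma,\rho,L$, finds $w\in K$ with $d(w)\le\xi R$ in*
$$O\big(\kappa^{11}+\kappa\log(1/\xi)\big)$$
*oracle calls. The implied constant is absolute.*

*Proof* Normalize $\gamma=\rho=1$ and enlarge $L$ if necessary, so that $L=\kappa$. By Lemma 2.2, it suffices to find a point of $K$ within $1/(6L)$ of $\hat w$ in $O(L^{11})$ calls.

Take a unit vector $e$, compute the maximizers $x_\pm$ of $\langle\pm e,\cdot\rangle$ over $K$, and put $\ell:=\|x_+-x_-\|$. For any $u,w\in K$, the set $K$ contains a ball of radius $\|u-w\|^2/8$. Hence $\ell\ge(\operatorname{diam}K)^2/4$. If $\ell\le1/(144L^2)$, then $\operatorname{diam}K\le1/(6L)$ and the point $x_+$ will do.

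Otherwise $B(z,r)\subset K$ with $z=(x_++x_-)/2$ and $r=\ell^2/8$, so that $1/r=O(L^4)$. Theorem 2.2(b) applies with $\nu\ge r/8$. Since $\operatorname{diam}K\le2$, the method GPM($\psi_{z,r}$) started at $z$ comes within $1/(12L)$ of $\hat w$ after a known number $k_1=O(L^5\log(2L))$ of steps.

It remains to perform these steps approximately. The exact iteration map is $2$-Lipschitz on $K$, because proximal maps are nonexpansive. So feasible steps with errors at most $2^{-k_1}/(12L)$ change the final point by at most $1/(12L)$.

Next, the map $s\mapsto P_{K_s}(y)$ is $4$-Lipschitz on $[0,1]$. To see this, take $z=0$ and $0<s<s'$, and put $t=s/s'$, $u=y/s$ and $x=P_K(u)$. Since $P_K(x+t(u-x))=x$, we have $\|P_K(tu)-x\|\le(1-t)\|x\|\le2(1-t)$. Therefore $\|s'P_K(tu)-sx\|\le4(s'-s)$. The case $s=0$ is immediate.

Ternary search in (14) therefore achieves the required error with $O(k_1)$ projections. The total number of calls is $O(k_1^2)=O(L^{11})$. □

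## 3 Lower Bounds

### 3.1 The Model

Let $\mathcal P_n(\gamma,\rho,\varepsilon,L)$ be the class of problems in $\mathbb R^n$ that satisfy Assumption A with $\delta=0$ and have the feasible starting point $w_0=0$. An algorithm knows $n,\gamma,\rho,\varepsilon,L$. It makes at most $k$ oracle calls and then returns a point $w$. The query points and the output are arbitrary measurable functions of the previous answers and a random seed, and they need not be feasible.

**Lemma 3.1** *Let $n\ge3$ and $\eta\in(0,1)$. Consider a family of problems indexed by the orthonormal pairs $(e_1,e_2)$ in $\mathbb R^n$, each with solution $\hat w\in\Pi:=\operatorname{span}\{e_1,e_2\}$. Suppose that, whenever $\|P_\Pi x\|\le\eta\|x\|$, the oracle answer at $x$ equals a fixed answer $\mathcal O(x)$ that does not depend on the pair. Then for every algorithm there is a problem in the family on which*
$$\Pr\big(d(w)^2\ge(1-\eta^2)\,d(w_0)^2\big)\ge1-(k+1)(1-\eta^2)^{(n-2)/2}. \tag{15}$$

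*Proof* Fix the seed and run the algorithm with the answers $\mathcal O$. This produces at most $k+1$ points, including the output, none of which depends on the pair.

Choose the pair uniformly at random. For $x\ne0$, the ratio $\|P_\Pi x\|^2/\|x\|^2$ has the beta distribution with parameters $1$ and $(n-2)/2$. It therefore exceeds $\eta^2$ with probability $(1-\eta^2)^{(n-2)/2}$. So, with at least the probability in (15), all the points satisfy $\|P_\Pi x\|\le\eta\|x\|$.

On this event the true run coincides with the one above, and
$$d(w)^2\ge\|w\|^2-2\eta\|w\|\|\hat w\|+\|\hat w\|^2\ge(1-\eta^2)\|\hat w\|^2.$$
Averaging over the seed and applying Fubini's theorem gives a pair for which (15) holds. □

### 3.2 The Two Thresholds

In the next construction, $K$ looks like a ball of small radius $r$ from almost every direction. In a hidden plane it has a spike of length about $\sqrt{2r}$. One further ball cuts the spike so that, for small $r$, a normal at its tip is nearly orthogonal to it. This allows a large gradient at the tip with little non-convexity.

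**Theorem 3.1** *Let $n\ge3$, $\sigma\in(0,1)$, $\varepsilon=(1+\sigma)\gamma\rho/2$ and $L\ge33\gamma\rho/\sigma^2$. For every algorithm there is a problem in $\mathcal P_n(\gamma,\rho,\varepsilon,L)$ on which (15) holds with $\eta=\sigma^2/32$. In this problem the solution is unique, $d(w_0)^2\ge3\sigma R^2/8$, the function $f$ is $L$-smooth on $\mathbb R^n$, and $f+\frac\varepsilon2\|\cdot\|^2$ is convex on $\mathbb R^n$.*

*Proof* Normalize $\gamma=\rho=1$ and put $r:=\sigma/4$, so that $\eta=r^2/2$. Given $(e_1,e_2)$, define
$$\hat w:=re_1+\sqrt{2r-3r^2}\,e_2,\qquad\hat c:=\hat w-e_1,\qquad S:=\{v:\|v\|=1,\ \|P_\Pi v\|\le\eta\}.$$
Then $\|\hat w\|^2=2r(1-r)\in[3\sigma/8,1]$ and $\|\hat c\|^2=1-2r^2$.

*The set.* Let
$$K:=B(\hat c,1)\cap\bigcap_{v\in S}B\big(-(1-r)v,\,1\big).$$
For $v\in S$ we have $|\langle v,\hat w\rangle|\le\eta$ and $|\langle v,\hat c\rangle|\le\eta$. Hence
$$\|\hat w+(1-r)v\|^2\le2r(1-r)+(1-r)^2+2\eta=1,\qquad\|rv-\hat c\|^2\le1-r^2+2r\eta\le1.$$
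The first inequality and $\|\hat w-\hat c\|=1$ show that $\hat w\in K$. Thus $K$ is nonempty and $1$-strongly convex, and $e_1$ is an outward normal at $\hat w$.

The second inequality and the bound $\|rv+(1-r)v'\|\le1$ for $v'\in S$ show that $rv\in K$. Since $S=-S$, the set $K$ contains the segment $[-rv,rv]$, and in particular $0$. Since $K\subset B(-(1-r)v,1)$, the point $rv$ is the unique maximizer of $\langle v,\cdot\rangle$ over $K$. It follows that $P_K(tv)=\min\{t,r\}v$ for $t\ge0$. So, whenever $\|P_\Pi x\|\le\eta\|x\|$, the two answers about $K$ are those for $B(0,r)$.

*The function.* Put $p:=\varepsilon\hat w-e_1\in\Pi$. Since $\varepsilon<1$ and $\sigma=4r<1$,
$$\|p\|^2=1-2\varepsilon r+2\varepsilon^2r(1-r)\le1,\qquad\langle p,\hat w\rangle=r\big(\sigma-(1+\sigma)r\big)\ge2r^2=4\eta.$$
Let $Y$ be the convex hull of $B(0,\eta)\cup\{p\}$, and define
$$f(x):=\max_{y\in Y}\big\{\langle y,x\rangle-\tfrac\eta2\|y\|^2\big\}-\tfrac\varepsilon2\|x\|^2.$$
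The maximum is a convex function of $x$ and is attained at $P_Y(x/\eta)$. Thus $\nabla f(x)=P_Y(x/\eta)-\varepsilon x$, which is Lipschitz with constant $1/\eta+1\le L$. In particular, (2) holds with $\delta=0$.

For $\|y\|\le\eta$ we have
$$\langle\hat w-\eta p,\,y-p\rangle\le\eta(1+\eta)-\langle p,\hat w\rangle+\eta\le0.$$
The left-hand side also vanishes for $y=p$. Hence $P_Y(\hat w/\eta)=p$ and $\nabla f(\hat w)=-e_1$. By Proposition 2.1, $\hat w$ is the unique solution, so the problem belongs to the stated class.

Finally, let $\|P_\Pi x\|\le\eta\|x\|$, so that $\langle p,x\rangle\le\eta\|x\|$. Let $y_0$ be the projection of $x/\eta$ onto $B(0,\eta)$. Either $y_0=x/\eta$, or $y_0=\eta x/\|x\|$ and $x/\eta-y_0$ is a positive multiple of $x$. In both cases $\langle x/\eta-y_0,p-y_0\rangle\le0$, and therefore $P_Y(x/\eta)=y_0$. Thus $f(x)$ and $\nabla f(x)$ do not depend on $(e_1,e_2)$, and Lemma 3.1 applies. □

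Consequently, reducing the initial distance by even one percent with probability $\frac12$ requires
$$k+1\ge\tfrac12\exp\big(\sigma^4(n-2)/2048\big).$$
Yet the method of Theorem 2.2(a) solves the same problems at a linear rate independent of $n$. Hence the step (13) cannot in general be reproduced by subexponentially many oracle calls.

In the remaining two theorems $K$ is a fixed ball. They therefore apply also to algorithms with complete knowledge of $K$, such as GPM($\psi$).

**Theorem 3.2** *Let $n\ge3$, $\sigma>0$ and $L\ge(1+\sigma)\gamma\rho$. For every algorithm there is a problem in $\mathcal P_n(\gamma,\rho,\gamma\rho,L)$, with $K=B(0,R)$ and a unique solution of norm $R$, on which (15) holds with $\eta^2=\frac12$.*

*Proof* Normalize $\gamma=\rho=1$, write $t_+:=\max\{t,0\}$, and take
$$f(x):=-\tfrac12\|x\|^2-\tfrac\sigma4\big(\tfrac12-\|x-e_1\|^2\big)_+^2.$$
Its unique minimizer on $B(0,1)$ is $\hat w=e_1$. The gradient of the second term is $\sigma(\frac12-\|x-e_1\|^2)_+(x-e_1)$. This map is $\sigma$-Lipschitz, vanishes at $e_1$, and has nonnegative inner product with $x-e_1$. Hence $f$ is $L$-smooth, $\nabla f(\hat w)=-e_1$, and (2) holds with $\varepsilon=1$ and $\delta=0$.

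If $\|P_\Pi x\|^2\le\frac12\|x\|^2$, then $\|x-e_1\|^2\ge\frac12$, so the second term and its gradient vanish. Lemma 3.1 applies. □

### 3.3 Optimality of the Rate

**Theorem 3.3** *Let $0\le\varepsilon<\gamma\rho$, $L\ge1536\gamma\rho$ and $k\ge1$. For all sufficiently large $n$ and every algorithm, there is a problem in $\mathcal P_n(\gamma,\rho,\varepsilon,L)$, with $K=B(0,R)$ and $d(w_0)=R$, on which*
$$d(w)^2\ge\frac12\Big(1-\frac{768(\gamma\rho-\varepsilon)}L\Big)^kd(w_0)^2$$
*with probability at least $\frac12$.*

*Proof* Normalize $\gamma=\rho=1$ and put
$$N:=\frac L{768(1-\varepsilon)}\ge2,\qquad\theta:=1-\frac1N,\qquad b:=\frac1{64N}.$$
Choose $T>k$ with $\theta^{T-k}\le\frac14$. Define $a_j>0$ by $a_j^2=\theta^{j-1}(1-\theta)/(1-\theta^T)$ for $j=1,\dots,T$. Then
$$\sum_{j=1}^Ta_j^2=1,\qquad\sum_{j\ge i}a_j^2\le Na_i^2,\qquad\sum_{j>k}a_j^2\ge\tfrac34\theta^k.$$
For orthonormal vectors $u_1,\dots,u_T$, put $\hat w:=\sum_ja_ju_j$, $y_0:=0$ and $y_j(x):=1-\langle u_j,x\rangle/a_j$.

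*The function.* Let $\varphi(t):=\frac12(t-\frac14)_+^2$. Let $\chi$ be the $C^1$ function with $\chi(1)=0$ whose derivative equals $b+t$ for $t\le\frac12$, is affine on $[\frac12,\frac78]$, vanishes on $[\frac78,\frac98]$, and equals $t-\frac98$ for $t\ge\frac98$. Define
$$g_i(x):=\sum_{j=1}^ia_j^2\big[\varphi(y_j-y_{j-1})+\chi(y_j)\big],\qquad g:=g_T.$$
The derivatives $\varphi'$ and $\chi'$ are Lipschitz with constants $1$ and $2$. The affine map $x\mapsto(a_j(y_j-y_{j-1}))_j$ is $2$-Lipschitz. Hence $g$ is $6$-smooth. Also $\nabla g(\hat w)=-b\hat w$, and
$$\langle\nabla g(x)-\nabla g(\hat w),x-\hat w\rangle=\sum_ja_j^2\big[(y_j-y_{j-1})\varphi'(y_j-y_{j-1})+y_j(\chi'(y_j)-b)\big].$$

We claim that this sum is nonnegative. We have $t\varphi'(t)\ge(t-\frac14)_+^2$ for all $t$. The quantity $t(\chi'(t)-b)$ equals $t^2$ for $t\le\frac12$ and is always at least $-2b$. So the claim is clear if all $y_j\le\frac12$. Otherwise, let $i$ be the first index with $y_i>\frac12$. Since the $a_j$ decrease, the sum is at least
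$$a_i^2\Big[y_{i-1}^2+\big(\tfrac14-y_{i-1}\big)_+^2\Big]-2b\sum_{j\ge i}a_j^2\ge a_i^2\Big(\frac1{32}-2bN\Big)=0.$$

Let $f:=\frac L{12}g-\frac\varepsilon2\|\cdot\|^2$. Then $f$ is $L$-smooth, (2) holds with $\delta=0$, and $\nabla f(\hat w)=-\hat w$. By Proposition 2.1, $\hat w$ is the solution on $B(0,1)$. We finally multiply $f$ by a fixed smooth function that equals $1$ near $K$ and $0$ outside $B(0,2)$. This preserves Assumption A and makes calls outside $B(0,2)$ uninformative.

*The algorithm.* Fix the seed and choose $(u_j)$ uniformly at random. Consider the run in which the $i$-th query $x_i$ is answered with $g_i$ in place of $g$, and let $x_{k+1}$ be its output. Then $x_i$ depends only on $u_1,\dots,u_{i-1}$. Given these vectors, each $u_j$ with $j\ge i$ is uniform on the unit sphere of their orthogonal complement. If $\|x_i\|\le2$, Chebyshev's inequality bounds the conditional probability of $|y_j(x_i)-1|\ge\frac18$ by $256/((n-T)a_T^2)$.

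For large $n$ it follows that, with probability at least $\frac12$, we have $|y_j(x_i)-1|<\frac18$ whenever $j\ge i$ and $\|x_i\|\le2$. On this event $g=g_i$ near each such $x_i$, so the run is the true one. If $\|x_{k+1}\|>2$, then $d(x_{k+1})>1$. Otherwise
$$d(x_{k+1})^2\ge\sum_{j>k}a_j^2\,y_j(x_{k+1})^2\ge\tfrac{49}{64}\cdot\tfrac34\,\theta^k\ge\tfrac12\theta^k.$$
Averaging over the seed completes the proof. □

Theorems 2.2(a) and 3.3 together show that, for known $K$, $\delta=0$ and $L\ge1536\gamma\rho$, the dimension-free gradient complexity of reaching $d(w)\le\xi\,d(w_0)$ with $\xi\le\frac12$ is
$$\Theta\Big(\frac L{\gamma\rho-\varepsilon}\log\frac1\xi\Big)$$
throughout the range $0\le\varepsilon<\gamma\rho$.

## 4 The Discretized Affine Optimal Control Problem

Consider the control-affine linear-quadratic problem of [15, Sect. 3] under assumptions (A1)–(A3) of that paper. Its high-order discretization with mesh size $h$ has the form (1), with an objective $f^h$ and a solution $\hat w$. In the normalized Euclidean norm used there, the diameter of the feasible set is bounded independently of $h$.

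By [15, Lemma 3.3, Proposition 3.1], for all sufficiently small $h$ the function $f^h$ is $L$-smooth on the feasible set and satisfies (11) with $\nu=\nu_0h$ and $\delta=\delta_0\sqrt h$. The positive constants $L,\nu_0,\delta_0$ do not depend on $h$. Theorem 2.1 then gives the following.

**Corollary 4.1** *Under these assumptions there is a constant $M$ such that, for all sufficiently small $h$ and every feasible starting point, the GPM with step size $1/L$ satisfies*
$$\|w_k-\hat w\|\le\delta_0\sqrt{2h},\qquad f^h(w_k)-f^h(\hat w)\le L\delta_0^2h$$
*for all $k\ge Mh^{-1}\log(1/h)$.*

For the same order of accuracy, [15, Theorem 2.1] requires step sizes of order $h$ and gives a bound of order $h^{-2}\log(1/h)$ iterations.

## 5 Concluding Remarks

The amount of non-convexity that a strongly convex set can absorb depends on how the set is given. Full knowledge of the set allows every $\varepsilon<\gamma\rho$, whereas projections and linear optimization allow exactly $\varepsilon\le\gamma\rho/2$. Three questions remain open.

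First, a known inner ball raises the second threshold by Theorem 2.2(b), but we do not know the exact threshold as a function of its radius.

Second, the term $\kappa^{11}$ in Theorem 2.3 comes from a crude error analysis. It would be useful to know whether it can be removed.

Third, the functions in Theorem 3.3 satisfy the convexity condition (2) only at the solution. That theorem therefore does not exclude acceleration when $f+\frac\varepsilon2\|\cdot\|^2$ is convex on all of $K$. Theorem 3.1 shows that the threshold $\gamma\rho/2$ is the same for this smaller class, but we have not determined its optimal oracle complexity below the threshold.

## References

1. Androulakis, I.P., Maranas, C.D., Floudas, C.A.: αBB: a global optimization method for general constrained nonconvex problems. J. Glob. Optim. **7**, 337–363 (1995)
2. Balashov, M.V.: On the gradient projection method for weakly convex functions on a proximally smooth set. Mat. Zametki **108**, 657–668 (2020)
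3. Balashov, M.V.: Lipschitz continuity of the metric projection operator and convergence of gradient methods. Sb. Math. **215**, 494–510 (2024)
4. Balashov, M.V.: Support condition of strong convexity and the convergence of the conditional gradient method. Mat. Zametki **117**, 827–838 (2025)
5. Balashov, M.V., Golubev, M.O.: About the Lipschitz property of the metric projection in the Hilbert space. J. Math. Anal. Appl. **394**, 545–551 (2012)
6. Balashov, M.V., Polyak, B.T., Tremba, A.A.: Gradient projection and conditional gradient methods for constrained nonconvex minimization. arXiv:1906.11580 (2019)
7. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
8. Grimmer, B., Liu, N.: Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608 (2026)
9. Guille-Escuret, C., Ibrahim, A., Goujaud, B., Mitliagkas, I.: Gradient descent is optimal under lower restricted secant inequality and upper error bound. In: Advances in Neural Information Processing Systems 35 (2022)
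10. Halbey, J., Deza, D., Zimmer, M., Roux, C., Stellato, B., Pokutta, S.: Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378 (2026)
11. Liu, N., Grimmer, B.: Gauges and accelerated optimization over smooth and/or strongly convex sets. arXiv:2303.05037 (2023)
12. Necoara, I., Nesterov, Y., Glineur, F.: Linear convergence of first order methods for non-strongly convex optimization. Math. Program. **175**, 69–107 (2019)
13. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Pokutta, S.: Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590 (2026)
15. Veliov, V.M., Vuong, P.T.: Gradient methods on strongly convex feasible sets and optimal control of affine systems. Appl. Math. Optim. (2018). https://doi.org/10.1007/s00245-018-9528-3
16. Vial, J.-P.: Strong convexity of sets and functions. J. Math. Econ. **9**, 187–205 (1982)
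17. Woodworth, B., Srebro, N.: Lower bound for randomized first order convex optimization. arXiv:1709.03594 (2017)
18. Xia, Y.: A survey of hidden convex optimization. arXiv:1902.10921 (2019)
19. Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak-Łojasiewicz functions. arXiv:2212.13551 (2022)
20. Zhang, H., Yin, W.: Gradient methods for convex minimization: better rates under weaker conditions. arXiv:1303.4645 (2013)
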